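# Two Theorems of Hilbert Type for Sums of Squares over the Gradient Ideal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Demmel, Nie and Sturmfels proved that a polynomial which is nonnegative at its real critical points is a sum of squares (SOS) modulo its gradient ideal, provided that ideal is radical. We show that radicality can be deleted for all polynomials of degree at most $d$ in $n$ variables exactly when $n=1$, $d\le 2$ or $n+d\le 6$. More is true for the certificates used in global optimization. For even $d$, consider the polynomials $f$ that attain their infimum $f^*$, and do so at finitely many points. Then $f-f^*$ is always SOS modulo the gradient ideal exactly when $n\le2$, or $d=2$, or $d=4$ and $n\le4$. Finiteness of the set of minimizers is used only for quartics in four variables, where we do not know whether it is needed. The smallest failures are an explicit sextic in three variables and an explicit quartic in five variables, each with a unique minimizer.

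**Key Words:** Polynomials, global optimization, sum of squares, gradient ideal, non-radical ideal, quartics, local-global principle.

## 1. Introduction

Let $f\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$, and suppose that

$$f^*=\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$

exists. Every minimizer lies on the real variety $V^{\mathbb R}_{grad}(f)$ of the gradient ideal $J=\langle\partial_1f,\dots,\partial_nf\rangle$. Hence the lower bound $f\ge f^*$ is certified by any polynomial identity

$$f-f^*=\sum_i q_i^2+\sum_{j=1}^n\phi_j\,\partial_jf .\tag{1.2}$$

Demmel, Nie and Sturmfels [8] proposed to search for such identities by semidefinite programming. Their main result [8, Theorem 3.1] says that a polynomial which is nonnegative on $V^{\mathbb R}_{grad}(f)$ is SOS modulo $J$ if $J$ is radical. An example of degree eight in three variables, suggested by Scheiderer, shows that some hypothesis is needed [8, Example 3.4].

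Later work went in several directions. Nie [14] proved, without radicality, that the optimal values of the relaxations reach $f^*$ after finitely many steps. These values are suprema, and his theorem does not produce (1.2). Marshall [13] obtained (1.2) when the Hessian is positive definite at every minimizer. For zero-dimensional $J$, Baldi, Krick and Mourrain [2] weakened radicality to the condition $f\in J+\langle f^2\rangle$. Degree bounds and rational certificates are studied in [10, 11, 12].

Hilbert [9] listed the pairs $(n,d)$ for which every nonnegative polynomial of degree $d$ in $n$ variables is SOS: $n=1$, $d=2$, and $(n,d)=(2,4)$. We find the corresponding lists modulo the gradient ideal.

* The word "radical" can be deleted from [8, Theorem 3.1], for all polynomials of degree at most $d$, if and only if $n=1$, $d\le2$ or $n+d\le6$ (Theorem 3.6).
* Let $d$ be even. The identity (1.2) exists for all polynomials of degree at most $d$ with a nonempty finite set of minimizers if and only if $n\le2$, $d=2$, or $(n,d)\in\{(3,4),(4,4)\}$. For every pair other than $(4,4)$, the answer is the same for arbitrary nonempty sets of minimizers (Theorem 4.1).

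The minimizers may be degenerate, and the complex gradient variety may have any dimension.

The reduction to local rings follows the ideas of Scheiderer [15, 16] and Marshall [13]. The closest local results are those of Benoist [3]. He observed that a nonnegative power series whose Hessian has corank at most two is SOS, and he proved that nonnegative quartics in three variables are SOS in every local ring. Our case $(3,4)$ follows his argument. The case $(4,4)$ involves minimizers of corank three, for which we lift a representation of a ternary quartic to all orders (Lemma 3.5). The counterexamples for $(3,6)$ and $(5,4)$ both come from a singularity that this lemma excludes.

Section 2 collects the tools. Section 3 proves a general representation theorem and the first classification. Section 4 proves the second, and Section 5 concludes.

## 2. Tools from Real Algebra and Singularity Theory

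**Theorem 2.1 (Real Nullstellensatz, [4])** *If $a\in\mathbb R[x]$ vanishes on the real variety of an ideal $I$, then $-a^{2k}$ is SOS modulo $I$ for some $k$. If that real variety is empty, then every polynomial is SOS modulo $I$.*

**Theorem 2.2 (Hilbert [9]; Choi, Lam and Reznick [6])** *A nonnegative quartic form in three variables is SOS. A nonnegative quartic form in four variables with infinitely many real projective zeros is SOS.*

**Theorem 2.3 (Bochnak and Risler, [5])** *A nonnegative real analytic germ in at most two variables is a sum of two squares of analytic germs.*

**Theorem 2.4 (Arnold's normal forms, [1])** *Let $g\in\mathbb C[[x,y]]$ have order three. If its cubic part is not a cube, then a formal change of coordinates turns $g$ into $x^2y$ or $x^2y+y^k$. If its cubic part is $y^3$, and $x^4$ or $x^3y$ occurs in $g$, then such a change turns $g$ into $y^3+x^4$ or $y^3+x^3y$.*

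We also use the *splitting lemma* [1]. An analytic germ with a critical zero of Hessian rank $r$ equals $\pm v_1^2\pm\dots\pm v_r^2+\gamma(v_{r+1},\dots,v_n)$ in suitable analytic coordinates $v$.

Put $A=\mathbb R[x]/J$. For $p\in\mathbb C^n$, let $\mathcal O_p$ be the localization of $\mathbb R[x]$ at the ideal of polynomials vanishing at $p$, and put $A_p=\mathcal O_p/J\mathcal O_p$.

Let $p$ be a critical point with $f(p)=0$ and Hessian rank $r$. Its *corank* is $n-r$. After permuting the variables, the leading principal $r\times r$ minor of the Hessian is nonzero. Then

$$Y=\{\partial_1f=\dots=\partial_rf=0\}$$

is smooth at $p$, with local coordinates $y=(x_{r+1}-p_{r+1},\dots,x_n-p_n)$. We call $g(y)=f|_Y$ a *residual germ* of $f$ at $p$. Its Hessian is a Schur complement and vanishes at $0$. By the chain rule, restriction to $Y$ gives an isomorphism

$$\mathbb K[[x-p]]/\langle\nabla f\rangle\;\simeq\;\mathbb K[[y]]/\langle\nabla g\rangle,\qquad f\mapsto g .\tag{2.1}$$

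Here $\mathbb K=\mathbb C$, or $\mathbb K=\mathbb R$ if $p$ is real. In particular, if $p$ is real and $f$ is SOS modulo $J$, then

$$g-Dg=\sum_i a_i^2\tag{2.2}$$

for some formal vector field $D$ and some $a_i\in\mathbb R[[y]]$. To rule out (2.2) we shall write $D=\sum D_k$, where $D_k$ raises degrees by $k$. We then use that the lowest homogeneous part of a sum of squares is nonnegative. The same applies to weighted degrees.

## 3. Polynomials Over Non-Radical Gradient Ideals

Let $X(f)\subseteq\mathbb C^n$ be the Zariski closure of $\{u\in V^{\mathbb R}_{grad}(f):f(u)=0\}$. Its isolated points are real. Consider the subvariety

$$Z(f)=\{p\in X(f):\ f\ne0\text{ in }A_p\}=X(f)\cap V(J:f).$$

Call a ternary quartic form *admissible* if it has finitely many real projective zeros and is not a polynomial in two linear forms.

**Theorem 3.1** *Let $f$ be nonnegative on $V^{\mathbb R}_{grad}(f)$. Assume that every real point of $Z(f)$ is a local minimizer of $f$, and that every $p\in Z(f)$ satisfies one of the following:*

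*(a) $p$ has corank at most two;*

*(b) $p$ is an isolated point of $X(f)$ of corank three, and the quartic part of a residual germ at $p$ is admissible.*

*Then $f$ is SOS modulo $J$.*

If $J$ is radical, then $Z(f)$ is empty by Lemma 3.2(i). It is also empty if $f>0$ on $V^{\mathbb R}_{grad}(f)$. So Theorem 3.1 contains Theorems 3.1 and 3.5 of [8]. Its proof needs four lemmas.

**Lemma 3.2** *Let $f$ be nonnegative on $V^{\mathbb R}_{grad}(f)$.*

*(i) For $p\in X(f)$, the element $f$ is nilpotent in $A_p$.*

*(ii) If $Z(f)$ is finite and $f$ is SOS in $A_p$ for all $p\in Z(f)$, then $f$ is SOS in $A$.*

*(iii) If $p$ is isolated in $X(f)$ and $f$ is SOS in the completion of $A_p$, then $f$ is SOS in $A_p$.*

**Proof** We start as in [8]. Since $f$ has finitely many complex critical values, Hilbert's Nullstellensatz gives a nonzero $\pi\in\mathbb R[t]$ with $\pi(f)\in J$. We may assume $\pi(0)=0$. The factorization of $\pi$ over $\mathbb R$ splits $A$ into a product of rings.

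In a factor belonging to a root $c>0$, the element $f$ is $c$ plus a nilpotent, so it is a square by the binomial series. A factor belonging to a negative root, or to a pair of nonreal roots, has no real points, so Theorem 2.1 applies to it. There remains the factor $A_0$ of the root $0$. In it $f$ is nilpotent, and the Zariski closure of its real points is $X(f)$. The rings $A_p$ with $p\in X(f)$ are localizations of $A_0$, which proves (i).

Let $\Sigma$ be the set of sums of squares in $A_0$. The set $S=\Sigma\cap-\Sigma$ is an ideal, because every element is a difference of two squares. By Theorem 2.1, each polynomial vanishing on $X(f)$ has a power in $S$. Thus $V(S)\subseteq X(f)$. The ideal $T=\{a\in A_0:af\in S\}$ contains $S$ and the annihilator of $f$, so $V(T)\subseteq Z(f)$.

In (ii), the ring $A_0/T$ is therefore a finite product of local rings. For the factor supported at $p$, clearing denominators gives $s_p\in A_0$ with $s_p(p)\neq0$ and $s_p^2f\in\Sigma$. Choose $r_p$ so that $r_ps_p$ maps to the idempotent of that factor. Then $1-\sum_p r_p^2s_p^2\in T$, and hence $f\in\sum_pr_p^2s_p^2f+S\subseteq\Sigma$.

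In (iii), the ideal $SA_p$ contains a power of the maximal ideal and consists of sums of squares. So it suffices to truncate a formal representation of $f$. $\square$

**Lemma 3.3** *Let $f$ be nonnegative on $V^{\mathbb R}_{grad}(f)$, and let $p\in Z(f)$ have corank at most two. If $p$ is real, assume it is a local minimizer. Then $p$ is isolated in $Z(f)$, and $f$ is SOS in $A_p$.*

**Proof** The ring $O=\mathcal O_p/\langle\partial_1f,\dots,\partial_rf\rangle$ is regular local of dimension at most two, hence factorial. Let $\mathfrak m$ be its maximal ideal. Its module of differentials is free on $dx_{r+1},\dots,dx_n$. The coefficients of $df$ generate $JO$, and $A_p=O/JO$. As $f\neq0$ in $O$, we can write $f=h^2f_0$ with $f_0$ squarefree.

A nonmaximal prime containing $JO$ contains $f$, by Lemma 3.2(i). So it is generated by an irreducible factor $\pi$ of $f$. Write $f=\pi^ev$ with $\pi\nmid v$. Then

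$$df=\pi^{e-1}(ev\,d\pi+\pi\,dv),$$

and $d\pi\not\equiv0$ modulo $\pi$ by generic smoothness in characteristic zero. Hence $JO_{(\pi)}=\pi^{e-1}O_{(\pi)}$. This ideal contains $h^2$, since $2\lfloor e/2\rfloor\ge e-1$. It follows that $\mathfrak m^kh^2\subseteq JO$ for some $k$. In particular $\mathfrak m^kf\subseteq JO$, so $p$ is isolated in $Z(f)$.

It now suffices to show that $f_0$ is SOS in $O/\mathfrak m^k$. If $p$ is not real, this is Theorem 2.1. If $p$ is real, then $f_0\ge0$ near $p$ on $Y\cap\mathbb R^n$ by continuity, and we truncate the representation given by Theorem 2.3. $\square$

For vectors with entries in a ring, we write $a\cdot b=\sum a_ib_i$ and $|a|^2=a\cdot a$.

**Lemma 3.4** *Let $R=\mathbb R[[\xi,\eta]]$, $N\ge2$ and $k\geq 1$. Any two vectors $b\in R^N$ with $|b|^2=\eta^2+\xi^{2k}$ differ by an orthogonal matrix over $R$.*

**Proof** Series with positive constant term have square roots. So, by the Gram–Schmidt process, any vector of length one can be moved to a standard basis vector.

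Setting $\eta=0$ shows that $b=\xi^k\beta(\xi)+\eta\gamma$ with $|\beta|^2=1$. We may assume $\beta=e_2$. Then $2\xi^k\gamma_2=\eta(1-|\gamma|^2)$, which gives $\gamma_2(0)=0$ and $|\gamma(0)|^2=1$. An orthogonal matrix fixing $e_2$ therefore moves $b$ to a vector $(b_1,b_2,0,\dots,0)$. In the factorial ring $\mathbb C[[\xi,\eta]]$ we have

$$(b_1+ib_2)(b_1-ib_2)=(\eta+i\xi^k)(\eta-i\xi^k).$$

The factors on the right are irreducible, and those on the left are nonunits. After changing the sign of $b_2$ if necessary, $b_1+ib_2=\epsilon(\eta+i\xi^k)$ with $\epsilon\bar\epsilon=1$. Multiplication by $\epsilon$ is a rotation over $R$. Hence $b$ can be moved to $(\eta,\xi^k,0,\dots,0)$. $\square$

**Lemma 3.5** *Let $g=g_4+g_5+\cdots$ be a nonnegative real analytic germ at $0\in\mathbb R^3$, with $g_j$ homogeneous of degree $j$. If $g_4$ is admissible, then $g$ is a sum of squares of formal power series.*

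**Proof** Let $\Pi$ be the finite set of real projective zeros of $g_4$. For each $p\in\Pi$, fix linear coordinates in which $p=(0:0:1)$. For a form $h$, put $h^p=h(\xi,\eta,1)\in R=\mathbb R[[\xi,\eta]]$. The Hessian of $g_4^p$ at $0$ is nonzero. Otherwise nonnegativity would force $g_4^p$ to have order four, and $g_4$ would be a binary form.

*Step 1. There is a vector $q=(q_1,\dots,q_N)$ of real quadratic forms with $|q|^2=g_4$, whose set of common complex projective zeros is $\Pi$.*

Let $U$ be the vector space of real quadratic forms $h$ with $h^2\le Cg_4$ for some constant $C$. Subtract from $g_4$ a small multiple of the sum of the squares of a basis of $U$, and apply Theorem 2.2. This gives $g_4=|q|^2$, where the entries of $q$ span $U$.

Suppose that $U$ has a nonreal common zero $z$. Then $\Pi\ne\emptyset$, for otherwise $U$ contains all quadratic forms. Let $\ell=0$ be the real line through $z$ and $\bar z$. On this line, all members of $U$ are multiples of one definite binary form. Since $g_4$ does not vanish on the whole line, the line misses $\Pi$.

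We have $\dim U\ge2$. Indeed, if $g_4=h^2$, then $dh\neq0$ on $\Pi$ by the Hessian condition, and $h$ has infinitely many real zeros. So $U$ contains a nonzero product $\ell m$. As $\ell$ does not vanish on $\Pi$, we get $m^2\le Cg_4$ on the unit sphere. Thus $m$ vanishes on $\Pi$, and $m^2\in U$. The latter gives $m(z)=0$, so $m$ is a multiple of $\ell$. This is a contradiction, and Step 1 is proved.

Since $\Pi$ is finite, $U$ contains two coprime forms. After appending zeros and applying a constant orthogonal matrix, we may assume that $N\ge3$ and that $q_1,q_2$ are coprime. They define a scheme $W\subset\mathbb P^2_{\mathbb R}$ of length four. Its homogeneous ideal is $\langle q_1,q_2\rangle$, and its Hilbert function is $1,3,4,4,\dots$. Hence the restriction to $W$ of a form of any given degree $\ge2$ can be prescribed arbitrarily.

*Step 2. For $p\in\Pi$, put $G_p=t^{-4}g(t\xi,t\eta,t)=\sum_{k\ge0}t^kg_{4+k}^p$. There is $a_p\in R[[t]]^N$ with $|a_p|^2=G_p$ and $a_p\equiv q^p \pmod t$.*

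The germ $G_p$ is analytic and nonnegative, and its Hessian at $0$ is nonzero. By the splitting lemma and Theorem 2.3, it is a sum of three squares, so $G_p=|a|^2$ with $a\in R[[t]]^N$. The germ $g_4^p$ has an isolated real zero and a nonzero Hessian. So it equals $\eta^2+\xi^{2k}$ in suitable coordinates. By Lemma 3.4, some orthogonal matrix over $R$ takes $a|_{t=0}$ to $q^p$. Apply that matrix to $a$.

*Step 3. Lifting.* Put $c_0=q$. We construct vectors $c_k$ of forms of degree $2+k$, changing the $a_p$ along the way, so that for each $k\ge1$:

1. the series $g-|c_0+\dots+c_{k-1}|^2$ has order at least $4+k$;
2. $|a_p|^2=G_p$ and $a_p\equiv\sum_{j<k}t^jc_j^p\pmod{t^k}$ for all $p\in\Pi$.

The case $k=1$ is Steps 1 and 2. Assume both conditions for $k$. Let $h$ be the part of degree $4+k$ of the series in condition 1, and let $b_p$ be the coefficient of $t^k$ in $a_p$. Comparing coefficients of $t^k$ in $|a_p|^2=G_p$ gives

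$$h^p=2\,q^p\cdot b_p.\tag{3.1}$$

We choose the entries $c_{k,i}$ with $i\ge3$ by prescribing them on $W$. At $p\in\Pi$ we require $c_{k,i}^p\equiv b_{p,i}$ modulo $\langle q_1^p,q_2^p\rangle$. At any other closed point of $W$, some $q_i$ with $i\geq 3$ is invertible, so we can require $h=2\sum_{i\ge3}q_ic_{k,i}$ in the local ring of $W$. By (3.1), the form $h-2\sum_{i\ge3}q_ic_{k,i}$ then vanishes on the whole scheme $W$. So it equals $2q_1c_{k,1}+2q_2c_{k,2}$ for suitable forms $c_{k,1},c_{k,2}$. Now $h=2q\cdot c_k$, which gives condition 1 for $k+1$.

The vector $v=c_k^p-b_p$ satisfies $q^p\cdot v=0$, and $v_i\in\langle q_1^p,q_2^p\rangle$ for $i\ge3$. By subtracting multiples of the relations $q_j^pe_i-q_i^pe_j$ with $j\le2<i$, we reduce $v$ to a relation between $q_1^p$ and $q_2^p$. These two are coprime in $R$, so what is left is a multiple of $q_2^pe_1-q_1^pe_2$. Therefore $v=\Omega q^p$ for a skew-symmetric matrix $\Omega$ over $R$.

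Replace $a_p$ by $\exp(t^k\Omega)\,a_p$. This changes neither $|a_p|^2$ nor $a_p$ modulo $t^k$, and the coefficient of $t^k$ becomes $c_k^p$. So condition 2 holds for $k+1$. In the limit, $g=|\sum_kc_k|^2$. $\square$

**Proof of Theorem 3.1** A point of type (a) is isolated in $Z(f)$, and $f$ is SOS in $A_p$, by Lemma 3.3. At a point of type (b), the residual germ is nonnegative and has zero Hessian, so its cubic part vanishes. Lemma 3.5, the isomorphism (2.1) and Lemma 3.2(iii) show that $f$ is SOS in $A_p$. All points of the variety $Z(f)$ are isolated, so it is finite. Now apply Lemma 3.2(ii). $\square$

We can now decide when the theorem of Demmel, Nie and Sturmfels holds with its radicality hypothesis simply removed.

**Theorem 3.6** *For positive integers $n$ and $d$, the following are equivalent:*

*(i) every polynomial of degree at most $d$ in $n$ variables that is nonnegative on its real gradient variety is SOS modulo its gradient ideal;*

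*(ii) $n=1$, or $d\le2$, or $n+d\le6$.*

**Proof** Assume (ii). We show that $Z(f)=\emptyset$, so that Theorem 3.1 applies. Move a point $p\in X(f)$ to the origin. By faithful flatness, it suffices to prove $f\in J\,\mathbb C[[x]]$. If $f$ is now homogeneous, this is Euler's identity, and that covers $d\le2$. Otherwise $p$ has corank at most two.

By (2.1), it is enough that the residual germ $g$ be, in some coordinates, a unit times a weighted homogeneous polynomial with positive weights. Indeed, the weighted Euler field then maps $g$ to a unit multiple of $g$. This condition is clear in at most one variable. By Theorem 2.4 it also holds in two variables, unless the cubic part of $g$ is zero or a cube, say $y^3$. Two situations are left.

* Let $n=2$ and $g=f=y^3+f_4$. Either Theorem 2.4 applies, or $y^2$ divides $g$.
* Let $n=3$ and $f=w^2+c(x,y)+2w\,q(x,y)+w^2\,l(x,y,w)$, with forms $c,q,l$ of degrees $3,2,1$. Solving $\partial_wf=0$ gives $g=c-\epsilon q^2$ with a unit $\epsilon$. If $c=0$, we are done. If $c=y^3$, either Theorem 2.4 applies, or $y$ divides $q$ and $y^2$ divides $g$.

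Finally, suppose $g$ has cubic part $y^3$ and is divisible by $y^2$. Weierstrass preparation and a change of $x$ turn $g$ into a unit times $y^3$ or $y^2(y+x^k)$. This proves (i).

If (ii) fails, then $(n,d)$ is componentwise at least $(2,5)$, $(3,4)$ or $(4,3)$. Adding squares of new variables to a counterexample gives a counterexample, as one sees by setting those variables to zero. So the following examples finish the proof. $\square$

**Example 3.7** Let $f=xyz+x^4+y^4+z^4-2(x^2y^2+x^2z^2+y^2z^2)$. At a critical point we have $f=xyz/4$ and $4x^2(x^2-y^2-z^2)=-xyz$, together with the symmetric equations. At a real critical point, $xyz<0$ would give both $x^2>y^2$ and $y^2>x^2$. So $f\geq 0$ on $V^{\mathbb R}_{grad}(f)$.

Suppose (2.2) holds for $g=f$ at the origin. In degree two, $-D_{-1}(xyz)\ge0$ forces $D_{-1}=0$. In degree three we get $D_0(xyz)=xyz$. Thus $D_0=\alpha x\partial_x+\beta y\partial_y+\gamma z\partial_z$ with $\alpha+\beta+\gamma=1$. The part of degree four is nonnegative, and its values at the three unit vectors are $1-4\alpha$, $1-4\beta$, $1-4\gamma$. These add up to $-1$, a contradiction.

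**Example 3.8** A series $g=-x^2y^2+g_5+\cdots$ in which both $x^5$ and $y^5$ occur does not satisfy (2.2). Indeed, degree three gives $D_{-1}=0$. Degree four gives $xy\,(2D_0(xy)-xy)\ge0$, so $D_0=\alpha x\partial_x+\beta y\partial_y$ with $\alpha+\beta\ge1/2$. On the axis $y=0$, the left side of (2.2) is a nonzero constant times $(1-5\alpha)x^5$, plus higher terms. So $\alpha=1/5$, and likewise $\beta=1/5$, a contradiction. We apply this twice.

First, let $f=-x^2y^2+(x-y)^2(x+y)^3$. Then

$$x\partial_xf-y\partial_yf=(x-y)(x+y)^2\big(2(x+y)^2+3(x-y)^2\big).$$

So the quintic part of $f$ vanishes at each real critical point. By Euler's identity, so does $f$.

Second, let $f=st-sx^2-ty^2+s^2y+t^2x$. At a critical point, $f=st/3$. If $st\ne0$, then $x=t^2/(2s)$ and $y=s^2/(2t)$, and the equation $s\partial_sf=t\partial_tf$ becomes $s^5=t^5$. So $f\geq 0$ on $V^{\mathbb R}_{grad}(f)$. The residual germ at the origin is $-x^2y^2+x^5+y^5$ plus terms of higher degree.

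## 4. Unconstrained Optimization

For $f$ of degree at most $d$, the relaxation of order $N$ in [8] is

$$\text{maximize }\gamma\quad\text{subject to}\quad f-\gamma-\sum_j\phi_j\,\partial_jf\ \text{ is SOS},\quad\deg\phi_j\le2N-d+1.\tag{4.1}$$

Suppose $f$ attains its infimum. By [14], the supremum in (4.1) equals $f^*$ for large $N$. So (1.2) exists if and only if (4.1) has an optimal solution for all large $N$.

**Theorem 4.1** *Let $d\ge2$ be even. Consider the polynomials $f$ of degree at most $d$ in $n$ variables that attain their infimum $f^*$.*

*(i) If $n\le2$, or $d=2$, or $(n,d)=(3,4)$, then $f-f^*$ is always SOS modulo $J$.*

*(ii) If $(n,d)=(4,4)$, then $f-f^*$ is SOS modulo $J$ whenever $f$ has finitely many global minimizers.*

*(iii) For every other pair $(n,d)$, there is such an $f$, with a unique global minimizer, for which $f-f^*$ is not SOS modulo $J$.*

### 4.1. Existence of Certificates

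The following completion of the square is well known; see for instance [7, §8.2].

**Lemma 4.2** *Let $f\ge0$ have degree at most four. Suppose that $f(0)=0$ and that the Hessian at $0$ has rank at most one. Then either $f=F$ or $f=(w+Q)^2+F$, where $w\neq 0$ is a linear form, $Q$ is a quadratic form, and $F$ is a nonnegative quartic form.*

**Proof** Write $f=f_2+f_3+f_4$. Since $f(tx)\ge0$ for all real $t$, we have $f_3^2\le4f_2f_4$. If $f_2=0$, then $f_3=0$. If $f_2=w^2\neq0$, then $f_3=2wQ$ with $Q^2\le f_4$, and we take $F=f_4-Q^2$. $\square$

**Proof of Theorem 4.1 (i) and (ii)** We may assume $f^*=0$. Then all real points of $X(f)$ are global minimizers. A nonnegative quadratic is SOS. If $n\le2$, every point has corank at most two and Theorem 3.1 applies. If $(n,d)=(3,4)$ and $f$ has infinitely many real zeros, then its homogenization is SOS by Theorem 2.2.

It remains to treat $d=4$ and $n\in\{3,4\}$ when $X(f)$ is finite. We may assume that $f$ is not SOS and that $f\notin J$. Let $p\in X(f)$ have corank at least three, and move it to the origin. We check condition (b) of Theorem 3.1.

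Since $f\notin J$, it is not homogeneous. By Lemma 4.2 the Hessian has rank one, so $n=4$. In suitable linear coordinates $(x_1,x_2,x_3,w)$,

$$f=(w+Q)^2+F .$$

The form $F$ is not SOS. By Theorem 2.2 it has finitely many real projective zeros, and hence so does $F_0=F(x_1,x_2,x_3,0)$.

Suppose that $F_0$ is a binary form, say in $x_1,x_2$. Then the nonnegative polynomial $F(x_1,x_2,1,w)$ vanishes at the origin. Its quadratic part vanishes on $w=0$, so it has rank at most one. By Lemma 4.2 and Hilbert's theorem, this polynomial is SOS. Then so is $F$, a contradiction. Hence $F_0$ is admissible.

The manifold $Y$ is defined by

$$2(w+Q)(1+\partial_wQ)+\partial_wF=0 .$$

On $Y$, therefore, $w+Q$ has order at least three and $w$ has order at least two. So the residual germ is $F_0$ plus terms of degree at least five. Condition (b) holds, and Theorem 3.1 finishes the proof. $\square$

### 4.2. The Smallest Counterexamples

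Give $x,y,z$ the weights $3,3,2$, and put $u=x^2+y^2-z^3$. In this subsection, subscripts denote weighted degrees. The series in the next lemma have quartic part $(x^2+y^2)^2$. This form has a single real projective zero, but it is binary.

**Lemma 4.3** *Let $g=u^2+c\,x^4z+g_{16}+(\text{terms of weight}>16)$, where $c\ne0$ and $g_{16}(0,1,1)>0$. Then $g$ does not satisfy (2.2).*

**Proof** The polynomial $u$ is irreducible, and its smooth real zeros are Zariski dense in $\{u=0\}$. So $u$ divides every polynomial that vanishes at those zeros. In particular, it divides every $v$ with $uv\ge0$ on $\mathbb R^3$.

Assume (2.2). Suppose that $D_k\ne0$ for some $k<0$, and take the least such $k$. Then $-2uD_ku\ge0$, so $u$ divides $D_ku$, and comparing weights gives $D_ku=0$. But $D_k$ has one of the forms $\alpha\partial_x+\beta\partial_y$, $\alpha\partial_z$ or $z(\alpha\partial_x+\beta\partial_y)$, and no such nonzero field annihilates $u$. Hence $D_k=0$ for $k<0$, and the $a_i$ have no terms of weight below $6$.

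*Weight 12.* We have $u(u-2D_0u)=\sum_ia_{i,6}^2$. Thus $D_0u$ and all $a_{i,6}$ are constant multiples of $u$. It follows that

$$D_0=\lambda\,(3x\partial_x+3y\partial_y+2z\partial_z)+\mu\,(y\partial_x-x\partial_y),\qquad\lambda,\mu\in\mathbb R.$$

*Weight 14.* The only monomials of weight $7$ are $xz^2$ and $yz^2$. So $a_{i,7}=z^2\ell_i(x,y)$ with $\ell_i$ linear, and

$$cz\big((1-14\lambda)x^4-4\mu x^3y\big)\equiv z^4\sum_i\ell_i^2\pmod u .$$

Cancel $z$ and evaluate at the complex zero $(1,\sqrt{-1},0)$ of $u$. This gives $\lambda=1/14$ and $\mu=0$. Then $u$ divides $\sum\ell_i^2$, so all $a_{i,7}$ vanish.

*Weight 16.* We now have

$$(1-16\lambda)\,g_{16}-c\,D_2(x^4z)\equiv\sum_ia_{i,8}^2\pmod u .$$

Both $u$ and the gradient of $x^4z$ vanish at $(0,1,1)$. Hence $-\frac17g_{16}(0,1,1)\ge0$, a contradiction. $\square$

**Example 4.4** Consider the sextic in three variables

$$f=(x^2+y^2-z^3)^2+2x^4z+(x^4+y^4)z^2 .$$

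For $z\ge0$ all three terms are nonnegative, and they vanish together only at the origin. For $z<0$ we have $u>x^2$, so $f>x^4(1+z)^2\ge0$. Thus $f^*=0$, and the origin is the only minimizer. By Lemma 4.3, $f$ is not SOS modulo its gradient ideal.

**Example 4.5** Consider the quartic in five variables

$$f=(s-z^2)^2+(t-x^2)^2+(x^2+y^2-sz)^2+(z+z^2)t^2+s^4 .$$

Put $\sigma=s-z^2$, $\tau=t-x^2$ and $v=x^2+y^2-sz=u-z\sigma$. The coefficient $z+z^2$ is at least $-1/4$, and it is negative only for $-1<z<0$. In that range $x^2\le u=v+z\sigma$. So $|t|\le|\sigma|+|\tau|+|v|$, and $t^2\le3(\sigma^2+\tau^2+v^2)$. Hence, on all of $\mathbb R^5$,

$$f\ \ge\ \tfrac14(\sigma^2+\tau^2+v^2)+s^4 .$$

Again $f^*=0$, and the origin is the only minimizer.

Near the origin, the equations $\partial_tf=\partial_sf=0$ read

$$t=\frac{x^2}{1+z+z^2},\qquad(1+z^2)\sigma=zu-2(z^2+\sigma)^3 .$$

So $\sigma=zu$ up to terms of weight at least $12$. Up to terms of weight at least $18$, we obtain

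$$\tau^2+(z+z^2)t^2=\frac{x^4(z+z^2)}{1+z+z^2}\equiv x^4z,\qquad\sigma^2+v^2+s^4\equiv u^2-z^2u^2+z^8 .$$

The residual germ therefore satisfies the hypotheses of Lemma 4.3, with $g_{16}=z^8-z^2u^2$. So $f$ is not SOS modulo its gradient ideal.

**Proof of Theorem 4.1 (iii)** The remaining pairs satisfy $n\ge3$ and $d\ge6$, or $n\ge5$ and $d\ge4$. Add the squares of the extra variables to Example 4.4 or Example 4.5. $\square$

### 4.3. What if there are infinitely many minimizers?

Then $X(f)$ has nonreal points, and Theorem 3.1 imposes a condition on them. That condition cannot simply be omitted, even when the real minimizers are as regular as possible. The following example borrows from Benoist [3] the idea of moving a singular point of a real curve to a nonreal position by the substitution $1+x_3^2$.

**Example 4.6** Choose real linear forms $\ell_1,\dots,\ell_5$ in $y=(y_1,y_2,y_3)$ such that any three of $\ell_1,\dots,\ell_5,y_3$ are independent. Put $P=\ell_1\cdots\ell_5$ and $B=\sum_i(P/\ell_i)^2$. The real zeros of $B$ are the ten lines $\ell_i=\ell_j=0$. On the unit sphere near such a line, $B$ is comparable to $\ell_i^2+\ell_j^2$. So $|P|\,\|y\|^3\le CB$ for some $C$. Put

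$$G=P\cdot(y_3+y_1^2)+(2C+1)B,\qquad f(x)=G(x_1,x_2,1+x_3^2).$$

Since $G\ge B$ for $\|y\|\ge1$, we have $f^*=0$. The minimizers form ten disjoint parabolas, and each minimizer has corank one.

Suppose $f\equiv\sum a_i^2$ modulo $J$. The $a_i$ vanish on the parabolas and hence on their complexifications. At $(0,0,\sqrt{-1})$, the functions $y=(x_1,x_2,1+x_3^2)$ are local coordinates, and the parabolas become the ten lines. A form of degree at most three that vanishes on these lines is divisible by every $\ell_i$, so it is zero. Thus the $a_i$ have order at least four, and $G-DG$ has order at least eight for some complex vector field $D$.

Compare degrees $5$, $6$ and $7$ in turn, that is, take $k=-1,0,1$. At each step we find that $P$ divides $D_k(Py_3)$. So $D_k$ is tangent to the five planes and hence to the ten lines. The components of the cross product $D_k\times y$ have degree at most three and vanish on these lines. Therefore $D_k$ is a polynomial multiple of the Euler field $E$. This gives successively $D_{-1}=0$, then $D_0=E/6$, and then $D_1=mE$ with $m$ linear and $6my_3=-y_1^2/6$. The last equation is impossible.

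## 5. Conclusions

The radicality hypothesis of [8, Theorem 3.1] is superfluous for all polynomials of degree at most $d$ in $n$ variables exactly when $n=1$, $d\le2$ or $n+d\le6$. For polynomials with a nonempty finite set of global minimizers, the gradient ideal enlarges Hilbert's list by all bivariate polynomials and by quartics in three and four variables, and by nothing else. Outside this list, the relaxations (4.1) can have no optimal solution at any large order, even when the minimizer is unique.

One case is not settled here: quartics in four variables with infinitely many minimizers. Example 4.6 indicates that a proof for that case would have to control nonreal points of $X(f)$ as well as real ones.

## References

[1] V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko. *Singularities of Differentiable Maps, Volume I*, Birkhäuser, 1985.

[2] L. Baldi, T. Krick and B. Mourrain. An effective Positivstellensatz over the rational numbers for finite semialgebraic sets, arXiv:2410.04845.

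[3] O. Benoist. On the bad points of positive semidefinite polynomials, arXiv:2103.16134.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*, Springer, 1998.

[5] J. Bochnak and J.-J. Risler. Le théorème des zéros pour les variétés analytiques réelles de dimension 2. *Ann. Sci. École Norm. Sup.* **8** (1975), 353–364.

[6] M. D. Choi, T. Y. Lam and B. Reznick. Real zeros of positive semidefinite forms I. *Math. Z.* **171** (1980), 1–26.

[7] N. Coleman and D. V. Pasechnik. The cases of Hilbert 17th Problem where a quadratic multiplier suffices, arXiv:2612.43148.

[8] J. W. Demmel, J. Nie and B. Sturmfels. Minimizing polynomials via sum of squares over the gradient ideal, arXiv:math/0411342; *Math. Program.* **106** (2006), 587–606. Numbering follows the preprint.

[9] D. Hilbert. Über die Darstellung definiter Formen als Summe von Formenquadraten. *Math. Ann.* **32** (1888), 342–350.

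[10] Z. Hua and Z. Qu. Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety, arXiv:2110.13766.

[11] V. Magron, M. Safey El Din and T.-H. Vu. Sum of squares decompositions of polynomials over their gradient ideals with rational coefficients, arXiv:2107.11825.

[12] N. H. A. Mai. Complexity for exact polynomial optimization strengthened with Fritz John conditions, arXiv:2205.11797.

[13] M. Marshall. Representations of non-negative polynomials, degree bounds and applications to optimization. *Canad. J. Math.* **61** (2009), 205–221.

[14] J. Nie. An exact Jacobian SDP relaxation for polynomial optimization. *Math. Program.* **137** (2013), 225–255.

[15] C. Scheiderer. On sums of squares in local rings. *J. Reine Angew. Math.* **540** (2001), 205–227.

[16] C. Scheiderer. Sums of squares on real algebraic curves. *Math. Z.* **245** (2003), 725–760.
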